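# THE CONNECTIVITY COST OF IDENTICAL OBJECTS IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generic family of symmetric actions on $m$ state units needs order $m^2$ connections once the actions must use one coordinate system. Scenes often contain many objects that obey the same law, and giving each of $n$ such objects its own coordinates multiplies this cost by $n$. This paper shows that the multiplication can be avoided. We construct families whose shared connectivity is $m^{2-o(1)}$ for one copy and $m^{1+o(1)}$ per copy for many. Every family attains the lower figure if the state may contain auxiliary units, whose connections are also counted. The resulting model is symmetric and exact on all action sequences. We also determine what this saving demands of the representation. If each coordinate reads at most $\mu$ linear combinations of the objects, the optimal cost per object in a large generic scene is $m^{2+o(1)}/\mu$, for every $1\le\mu\le m$. Sparse coordinates must therefore mix objects that never interact. The upper bound turns fast matrix multiplication into an orthogonal change of basis, and the lower bound is a rank inequality for the derivative of the representation.

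## 1 INTRODUCTION

Structured world models commonly assign a separate part of the state to each object and apply the same transition rule to every part (Kipf et al., 2020). When the objects do not interact, this appears to be the most local representation available, because no connection joins two objects.

The connections inside an object can still be numerous. Anonymous (2026) proved that $k$ generic symmetric actions on $m$ units need exactly $(k-1)m^2+m$ connections in their best shared orthogonal basis, although each action alone needs only $m$. The proof counts parameters. A scene of $n$ identical objects has no more parameters than a single object, so the count gives no bound of order $nm^2$ for the scene. This suggests a question: does a world of $n$ identical, noninteracting objects need $n$ times the connections of one?

We prove that in general it does not, and that the saving can reach a factor $m^{1-o(1)}$. Coordinates that combine different objects can remove almost the entire cost of sharing a basis among actions. Such combinations are also necessary. Saving a factor $\mu$ requires some coordinate to read order $\mu$ independent combinations of objects.

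The paper makes three contributions.

- We prove a lower bound of $(k-1)nm^2/(2\mu)$ connections for $n$ copies of a generic family, where $\mu$ measures how strongly the coordinates mix objects. It allows any number of auxiliary units.
- We match this bound up to a factor $O(m^\varepsilon)$, for every family and every $\mu$, once $n$ exceeds a polynomial in $\mu$. For $n=m$ objects we obtain $O(m^{\omega+\varepsilon})$ connections in place of order $m^3$, where $\omega$ is the exponent of matrix multiplication.
- We show that shared connectivity in its original form, with no auxiliary units, fails to be additive over copies by the largest possible exponent.

## 2 BACKGROUND & MOTIVATION

Sparsity and separation into independent parts are often pursued together. Simultaneous block diagonalization simplifies a matrix family by splitting it into independent subsystems (Maehara & Murota, 2011). Mechanism sparsity uses sparse transitions to identify latent factors (Lachapelle et al., 2022). The assumptions of that identifiability theory differ from ours, and our results do not contradict it. They give a setting in which the two aims conflict, and they quantify the conflict.

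The closest precedent is mass production in circuit complexity, where many evaluations of one function can cost little more than a single evaluation (Uhlig, 1974; Paul, 1976; Kretschmer, 2023). For linear maps, it is classical that fast matrix multiplication applies one matrix to many vectors at a reduced cost per vector (Strassen, 1969; Lotti & Romani, 1983). We take those algorithms as given.

A circuit bound does not by itself bound connectivity. A circuit is a product of several sparse matrices, whereas each action must be a single sparse matrix. If the circuit is spread over several time steps, further actions arrive before it finishes. Look-ahead pipelining handles a similar delay in recursive filters (Parhi & Messerschmitt, 1989), but it produces directed updates. In a symmetric model every connection also acts backwards. Our main construction makes these backward effects cancel exactly. To our knowledge, neither this conversion nor the resulting tradeoff has appeared before.

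## 3 SETUP

We use the model of Anonymous (2026). Fix $k\ge2$ and $r\ge1$, and let $d=mr$ with $m\ge2$. An object is a family $\mathcal A=(A_1,\dots,A_k)\in\mathrm{Sym}_d(\mathbb R)^k$. A unit is a group of $r$ coordinates, and $\mathrm{bnnz}_r$ counts nonzero $r\times r$ blocks. The shared connectivity is

$$C_{\rm sh}(\mathcal A)=\min_{Q\in O(d)}\sum_{a=1}^k\mathrm{bnnz}_r(Q^\top A_aQ).\tag{1}$$

A *common envelope* is a graph on the units whose edges contain every nonzero off-diagonal block of every action in one orthogonal basis. An envelope of maximum degree $b$ on $M$ units gives $C_{\rm sh}\le kM(b+1)$. A property is *generic* if it fails only on a Lebesgue null set.

A scene of $n$ identical objects is $\mathcal A^{\oplus n}=(A_a\otimes I_n)_a$. Its state is a $d\times n$ matrix with one column per object, and each action is applied to all columns.

A *realization* of the scene consists of symmetric $D\times D$ matrices $S_1,\dots,S_k$, with $D$ any multiple of $r$, and an encoder $X\in\mathbb R^{D\times dn}$ such that

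$$X^\top X=I,\qquad S_aX=X(A_a\otimes I_n)\quad\text{for all }a.\tag{2}$$

Its *cost* is $\sum_a\mathrm{bnnz}_r(S_a)$. The state is encoded once, and $X^\top$ recovers it exactly after any action sequence. Like the basis in Eq. (1), the encoder is not charged. When $D=dn$, the least cost is $C_{\rm sh}(\mathcal A^{\oplus n})$.

Row $i$ of $X$ is an element of $\mathbb R^d\otimes\mathbb R^n$, which we view as a $d\times n$ matrix $X_i$. The *rank of a row* always refers to this matrix. It is the least number of linear combinations of objects from which coordinate $i$ can be computed. The *mixing rank* of the realization is $\max_i\operatorname{rank}X_i$. Define

$$C_\mu(\mathcal A,n)=\text{least cost of a realization of }\mathcal A^{\oplus n}\text{ with mixing rank at most }\mu.\tag{3}$$

Object-wise coordinates have mixing rank one, so $C_1(\mathcal A,n)\le nC_{\rm sh}(\mathcal A)$. The choice $\mu=d$ imposes no restriction.

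## 4 OBSTRUCTION

We begin with two necessary conditions for a saving. The coordinates must mix objects, and the objects must have related dynamics.

### 4.1 LIMITED MIXING

**Theorem 1 (Mixing obstruction).** *For generic $\mathcal A$ and all integers $n,\mu\ge1$,*

$$C_\mu(\mathcal A,n)\ \ge\ \frac{(k-1)\,n\,m^2}{2\mu}.\tag{4}$$

*Proof sketch.* Differentiate Eq. (2) with respect to $\mathcal A$, in directions orthogonal to changes of basis. A trace identity then expresses a nondegenerate bilinear form of rank at least $(k-1)nd^2/2$ as a sum with one term per permitted entry of the $S_a$. Each term has rank at most $\mu$. Appendix A gives the full proof. □

For $\mu=1$, object-wise coordinates are thus optimal up to a factor $2+o(1)$, however many auxiliary units are available.

### 4.2 UNRELATED OBJECTS

**Proposition 1 (No saving for unrelated objects).** *For a generic tuple of families $(\mathcal A^1,\dots,\mathcal A^n)$, each on $m$ units, every realization of $\mathcal A^1\oplus\dots\oplus\mathcal A^n$ costs at least $(k-1)nm^2/2$.*

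Here the direct sum replaces $A_a\otimes I_n$ in Eq. (2), and mixing is unrestricted. The proof is also in Appendix A. The next section shows that identical objects behave differently.

## 5 SAVINGS

### 5.1 FROM ALGORITHMS TO ENVELOPES

A *$(q,p,R)$-scheme*, with $q\ge2$, consists of real matrices $U,V$ and a linear map $\lambda:\mathbb R^{q\times q}\to\mathbb R^R$ such that

$$M\otimes I_p=U\operatorname{diag}(\lambda(M))\,V\qquad\text{for all }M\in\mathbb R^{q\times q}.\tag{5}$$

This is a bilinear algorithm that multiplies a $q\times q$ matrix by a $q\times p$ matrix with $R$ multiplications. We use two known facts, valid for every $\eta>0$.

- **(F1)** Some scheme has $R\le q^{1+\eta}p$. This is the theorem of Lotti & Romani (1983) that the rectangular exponents satisfy $\inf_\kappa(\omega(1,1,\kappa)-\kappa)=1$.
- **(F2)** Some scheme has $p=q$ and $R\le q^{\omega+\eta}$, by the definition of $\omega$.

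**Proposition 2 (Conversion).** *Fix a $(q,p,R)$-scheme and an integer $g\ge1$. Let $e=\lceil\log_qd\rceil$, take an integer $0\le f\le e$, and set*

$$n_0=p^f,\qquad N=R^fq^{2(e-f)},\qquad s=\max(R,q^2)^{\lceil e/g\rceil}.\tag{6}$$

*There is a constant $K=K(k,r,g)$ such that every $\mathcal A$ admits a symmetric family $\mathcal J$, with all $J_a\preceq-I$, for which:*

1. *$\mathcal B=\mathcal A\oplus\mathcal J$ has at most $KN/n_0$ units.*
2. *$\mathcal B^{\oplus n_0}$ has a common envelope of degree at most $Ks^5$.*
3. *The basis of that envelope realizes $\mathcal A^{\oplus n_0}$ with mixing rank at most $sq^f$.*

*Proof sketch.* Every product of actions has the form $M\otimes I$, so it has a sparse circuit of depth $2g+1$ regardless of its length. We dilate each such circuit to a chain of orthogonal bases. The state stores partial computations for all short sequences of possible future actions, and each action advances them by one layer. The stored quantities satisfy local linear relations arranged in a tree. These relations let us add the transposed connections without changing the update of any encoded state. Appendices B and C give the full proof. □

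### 5.2 THE MIXING LAW

**Theorem 2 (Connectivity against mixing).** *For every $\varepsilon>0$ there are $K,\kappa$, depending only on $k,r,\varepsilon$, such that every $\mathcal A$ satisfies*

$$C_\mu(\mathcal A,n)\ \le\ K\,\frac{n\,m^{2+\varepsilon}}{\mu}\qquad\text{whenever }1\le\mu\le d\text{ and }n\ge\mu^\kappa.\tag{7}$$

*Proof.* Put $\eta=\varepsilon/7$, take the scheme in (F1), and let $\kappa=\log_qp$. Choose a constant $g$ large enough that $s=O(d^\eta)$. For every $f\le e$,

$$N/n_0\le q^{(1+\eta)f+2(e-f)}=O(d^{2+\eta}q^{-f}).\tag{8}$$

If $\mu<s$, object-wise coordinates cost at most $knm^2\le knm^2s/\mu$, which suffices.

Otherwise choose $f$ with $sq^f\le\mu<sq^{f+1}$. Then $f\le e$ and $n_0=q^{\kappa f}\le n$. Proposition 2 realizes $n_0$ copies with mixing rank at most $\mu$ and cost $O(Ns^5)$. Take the direct sum of $\lceil n/n_0\rceil\le 2n/n_0$ such realizations and restrict the encoder to $n$ copies. By Eq. (8), the cost is $O(nd^{2+\eta}s^6/\mu)=O(nm^{2+7\eta}/\mu)$. □

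Theorems 1 and 2 determine the exponent along the whole range of $\mu$. For many copies of a generic object, the optimal number of connections per object is $m^{2+o(1)}/\mu$. Smaller scenes also benefit.

**Theorem 3 (Few objects).** *For every $\varepsilon>0$, every $\mathcal A$ and all $1\le n\le d$,*

$$C_d(\mathcal A,n)=O_{k,r,\varepsilon}\big(m^{2+\varepsilon}n^{\omega-2}\big).\tag{9}$$

*Proof.* Use (F2) with $\eta=\varepsilon/6$, choose $g$ with $s=O(d^\eta)$, and take $f=\lceil\log_qn\rceil\le e$. Then $n_0\ge n$ and $N\le q^{2e+(\omega-2+\eta)f}=O(d^{2+\eta}n^{\omega-2})$. Proposition 2 gives cost $O(Ns^5)$. □

With the recently announced bound $\omega\le9/4$ (OpenAI, 2026), $m$ identical objects need only $O(m^{9/4+\varepsilon})$ connections. By Proposition 1, $m$ unrelated objects need order $m^3$.

### 5.3 FAILURE OF ADDITIVITY

The auxiliary dynamics in Proposition 2 itself consists of $n_0$ identical copies. We can therefore count one copy as part of each object and obtain a statement about $C_{\rm sh}$ alone.

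**Theorem 4 (Shared connectivity is not additive).** *For every $\varepsilon>0$ there are $K,\kappa$, depending only on $k,r,\varepsilon$, with the following property. A generic family $\mathcal A$ is a direct summand of a family $\mathcal B$ of invertible symmetric actions on at most $Km^{1+\varepsilon}$ units such that, for some $n_0\le Km^\kappa$,*

$$C_{\rm sh}(\mathcal B)\ge\frac{k-1}{2}\,m^2,\qquad \frac{C_{\rm sh}(\mathcal B^{\oplus n_0})}{n_0}\le Km^{1+\varepsilon}.\tag{10}$$

*Proof.* Use the parameters in the proof of Theorem 2, with $f=e$. By Eq. (8), $\mathcal B$ has $O(m^{1+\eta})$ units. Also $n_0=O(m^\kappa)$, and the envelope has degree $O(m^{5\eta})$. This gives the upper bound. The actions are invertible because $\mathcal A$ is generic and $J_a\preceq-I$. Every orthogonal basis for $\mathcal B$ gives a realization of one copy of $\mathcal A$, so Theorem 1 with $n=\mu=1$ gives the lower bound. □

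**Corollary 1 (Extremal exponents).** *For every $\delta>0$ there are families $\mathcal B$ of $k$ invertible symmetric actions on arbitrarily many units $M$ with*

$$C_{\rm sh}(\mathcal B)\ge M^{2-\delta},\qquad\lim_{n\to\infty}\frac{C_{\rm sh}(\mathcal B^{\oplus n})}{n}\le M^{1+\delta}.\tag{11}$$

*Proof.* The sequence $C_{\rm sh}(\mathcal B^{\oplus n})$ is subadditive, so the limit exists and equals the infimum of the ratios. Apply Theorem 4 with $\varepsilon$ small and $m$ large. □

Neither exponent can be improved. For invertible actions, the cost per copy always lies between $kM$ and $kM^2$, since every block row must contain a nonzero block.

## 6 CONCLUSION

The quadratic cost of shared coordinates need not be paid once per object. With auxiliary units, many identical objects admit an exact symmetric model with nearly linear connectivity per object. For generic objects, the attainable saving equals the permitted mixing rank up to a factor $m^{o(1)}$. In particular, separating a system into its independent parts can increase its connectivity by a power of the dimension.

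The results have three limits. First, the objects in Theorem 4 are specially constructed, and we do not know whether a generic family gains anything with no auxiliary units. Second, for $n=m$ the unrestricted exponent is only located between $2$ and $\omega$. Third, the results concern exact support and are asymptotic. The constants grow quickly as $\varepsilon$ decreases and the weights can be large, so we make no claim about numerical stability or trained models.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The statements not proved in the main text are proved in Appendices A–C. Beyond elementary facts, the proofs use only (F1), (F2) and the properties of semialgebraic sets listed in Appendix A.

## A PROOF OF THE OBSTRUCTION

We use four standard properties of semialgebraic sets (van den Dries, 1998):

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set of positive measure has nonempty interior.
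- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

The last step of the next proof is the usual flattening argument for tensor rank (Bürgisser et al., 1997).

### A.1 A RANK INEQUALITY

Let $\mathcal L$ be a linear space of symmetric families, with inner product $\langle Z,Z'\rangle=\sum_a\operatorname{tr}(Z_aZ'_a)$. For $\mathcal A\in\mathcal L$ put

$$\mathcal N_{\mathcal A}=\Big\{Z\in\mathcal L:\ \sum_a[A_a,Z_a]=0\Big\}.$$

**Lemma 1 (Rank inequality).** *Suppose $C_\mu(\mathcal A,n)\le B$ on a subset of $\mathcal L$ of positive measure. Then $n\dim\mathcal N_{\mathcal A}\le r^2B\mu$ for some $\mathcal A\in\mathcal L$.*

*Proof.* There are countably many choices of $D$ and of a joint block support with at most $B$ blocks. One choice therefore serves a set of positive measure. For that choice, Eq. (2), the support conditions and the conditions $\operatorname{rank}X_i\le\mu$ define a semialgebraic set of triples $(\mathcal A,S,X)$. Hence $S$ and $X$ can be chosen as $C^1$ functions of $\mathcal A$ on a nonempty open subset of $\mathcal L$.

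Fix $\mathcal A$ in this subset. Write $\dot S_a=\dot S_a(Z)$ and $\dot X=\dot X(Z)$ for the derivatives in direction $Z$. They are linear in $Z$, and $\dot S_a$ vanishes outside the chosen support. Differentiate $S_aX=X(A_a\otimes I)$ and multiply on the left by $X^\top$. Symmetry gives $X^\top S_a=(A_a\otimes I)X^\top$, so

$$X^\top\dot S_aX=Z_a\otimes I+[\Omega,\,A_a\otimes I],\qquad\Omega=X^\top\dot X.\tag{12}$$

Take $Z,Z'\in\mathcal N_{\mathcal A}$ and $y,y'\in\mathbb R^n$. Multiply Eq. (12) by $Z'_a\otimes y'y^\top$, take the trace, and sum over $a$. The commutators contribute

$$\operatorname{tr}\Big(\Omega\,\Big(\sum_a[A_a,Z'_a]\otimes y'y^\top\Big)\Big)=0.$$

What remains is

$$\langle Z,Z'\rangle\,\langle y,y'\rangle=\sum_{a,i,j}\big(\dot S_a(Z)_{ij}\,X_iy\big)^\top\big(Z'_aX_jy'\big).\tag{13}$$

Regard both sides as bilinear forms in $Z\otimes y$ and $Z'\otimes y'$ on $\mathcal N_{\mathcal A}\otimes\mathbb R^n$. The left side has rank $n\dim\mathcal N_{\mathcal A}$. The right side has at most $r^2B$ nonzero terms. Term $(a,i,j)$ factors through the linear map $Z\otimes y\mapsto\dot S_a(Z)_{ij}X_iy$, whose image lies in the column space of $X_i$. It therefore has rank at most $\mu$. Subadditivity of rank proves the lemma. □

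### A.2 THE TWO LOWER BOUNDS

*Full proof of Theorem 1.* Take $\mathcal L=\mathrm{Sym}_d(\mathbb R)^k$. The matrix $\sum_a[A_a,Z_a]$ is skew-symmetric, so for every $\mathcal A$,

$$\dim\mathcal N_{\mathcal A}\ge k\frac{d(d+1)}2-\frac{d(d-1)}2\ge\frac{(k-1)r^2m^2}{2}.\tag{14}$$

By Lemma 1, Eq. (4) fails only on a null set for each pair $(n,\mu)$. There are countably many pairs. □

*Proof of Proposition 1.* Let $\mathcal L$ be the space of block-diagonal symmetric families with $n$ blocks of size $d$. The condition defining $\mathcal N_{\mathcal A}$ splits over these blocks, so $\dim\mathcal N_{\mathcal A}\ge n(k-1)r^2m^2/2$. Apply Lemma 1 to a single copy of the whole family, for which every realization has mixing rank one. □

## B CHAINS OF ORTHOGONAL BASES

Keep the parameters of Proposition 2 and put $\ell=2g+2$.

### B.1 A LAYERED CIRCUIT

**Lemma 2 (Layered factorization).** *For every $M\in\mathbb R^{d\times d}$ there is a factorization $M\otimes I_{n_0}=L_{\ell-1}\cdots L_1$ such that:*

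1. *Each $L_t$ has at most $N$ rows and columns. Up to permutations, it is block diagonal with rectangular blocks of at most $s$ rows and columns.*
2. *For every $t$, all rows of $L_t\cdots L_1$ and of $L_t^\top\cdots L_{\ell-1}^\top$ have rank at most $q^f$.*

*Proof.* First suppose $d=q^e$. At levels $i=1,\dots,f$ use the given scheme. At levels $i=f+1,\dots,e$ use the ordinary matrix-vector product, which is a $(q,1,q^2)$-scheme. Denote the data of level $i$ by $p_i,R_i,U_i,\lambda_i,V_i$. Taking $M=I$ in Eq. (5) shows that $R_i\ge qp_i$.

Identify $\mathbb R^d\otimes\mathbb R^{n_0}$ with $\bigotimes_i(\mathbb R^q\otimes\mathbb R^{p_i})$. Then

$$M\otimes I_{n_0}=\Big(\bigotimes_iU_i\Big)\operatorname{diag}\Big(\Big(\bigotimes_i\lambda_i\Big)(M)\Big)\Big(\bigotimes_iV_i\Big).\tag{15}$$

Indeed, this holds for $M=\bigotimes_iM_i$, and both sides are linear in $M$.

Divide the levels into $g$ groups, possibly empty, of size at most $\lceil e/g\rceil$. Apply the $V_i$ one group at a time, then the diagonal matrix, then the $U_i$ one group at a time. This gives $2g+1$ layers. Apart from the diagonal one, each is the tensor product of an identity with a matrix of size at most $s\times s$. All intermediate dimensions are at most $\prod_iR_i=N$. This proves the first claim.

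For $M=\bigotimes_iM_i$, the product $L_t\cdots L_1$ is a tensor product whose $i$th factor is one of

$$I,\qquad V_i,\qquad\operatorname{diag}(\lambda_i(M_i))V_i,\qquad M_i\otimes I_{p_i}.$$

Which case occurs depends only on $t$ and $i$. In each case, a given row of the factor lies in $\mathbb R^q\otimes W_i$ for a subspace $W_i\subseteq\mathbb R^{p_i}$ that is independent of $M_i$ and has dimension at most $\min(q,p_i)$. A given row of the product therefore lies in $\mathbb R^d\otimes\bigotimes_iW_i$. The product is constant or linear in $M$, so this holds for every $M$. Since $\prod_i\dim W_i\le q^f$, the rank bound follows. The transposed products are handled in the same way, with $U_i^\top$ and $M_i^\top$ in place of $V_i$ and $M_i$.

If $d<q^e$, pad $M$ with zeros, and then delete the added columns of $L_1$ and the added rows of $L_{\ell-1}$. Both claims are preserved. □

### B.2 ORTHOGONAL DILATION

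The next lemma uses the dilation of Halmos (1950). Assigning one basis to each time step of a circuit follows the clock construction of Feynman (1985). Put $h=\lceil\ell N/n_0\rceil$. Since $N\ge dn_0$, we have $h\ge2d$.

**Lemma 3 (Chain of bases).** *For every $M\in\mathbb R^{d\times d}$ there are $\beta>0$, isometries $P^+,P^-\in\mathbb R^{h\times d}$, and $F_1,\dots,F_\ell\in O(hn_0)$ such that:*

1. *$(P^-)^\top P^+=\beta M$.*
2. *$F_1(P^+\otimes I_{n_0})$ and $F_\ell(P^-\otimes I_{n_0})$ are coordinate inclusions.*
3. *Each $F_{t+1}F_t^\top$ has at most $2s$ nonzero entries per row and column.*
4. *Every row of every $F_t(P^\pm\otimes I_{n_0})$ has rank at most $sq^f$.*

*Proof.* Rescale the layers of Lemma 2 by positive numbers so that $\|L_t\|_{\rm op}\le1$. Their product becomes $\beta M\otimes I$, with $\beta>0$ and $\|\beta M\|_{\rm op}\le1$.

Write $L_t:\mathcal H_t\to\mathcal H_{t+1}$. Place $\mathcal H_1,\dots,\mathcal H_\ell$ on disjoint coordinates of $\mathbb R^{hn_0}$, with inclusions $\iota_t$. Let $O_t$ act on $\mathcal H_t\oplus\mathcal H_{t+1}$ by

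$$\begin{pmatrix}(I-L_t^\top L_t)^{1/2}&-L_t^\top\\ L_t&(I-L_tL_t^\top)^{1/2}\end{pmatrix}\tag{16}$$

and as the identity elsewhere. This matrix is orthogonal. Both square roots inherit the block structure of $L_t$, with blocks of size at most $s$. Hence $O_t$ has at most $2s$ nonzero entries per row and column.

Set $T_t=O_{t-1}\cdots O_1$, where an empty product is $I$. By induction on $t$, the only nonzero components of $T_t\iota_1$ are

$$L_{t-1}\cdots L_1\ \text{ in }\mathcal H_t,\qquad(I-L_j^\top L_j)^{1/2}L_{j-1}\cdots L_1\ \text{ in }\mathcal H_j\quad(j<t).$$

Likewise, those of $T_tT_\ell^\top\iota_\ell=O_t^\top\cdots O_{\ell-1}^\top\iota_\ell$ are

$$L_t^\top\cdots L_{\ell-1}^\top\ \text{ in }\mathcal H_t,\qquad(I-L_{j-1}L_{j-1}^\top)^{1/2}L_j^\top\cdots L_{\ell-1}^\top\ \text{ in }\mathcal H_j\quad(j>t).$$

Each row of either matrix combines at most $s$ rows of rank at most $q^f$, so it has rank at most $sq^f$. Moreover, $\iota_\ell^\top T_\ell\iota_1=\beta M\otimes I$.

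Now define

$$P^+=\begin{pmatrix}I_d\\0\\0\end{pmatrix},\qquad P^-=\begin{pmatrix}\beta M^\top\\(I-\beta^2MM^\top)^{1/2}\\0\end{pmatrix}.$$

These are isometries satisfying claim 1. The matrices $(P^+\otimes I,\ P^-\otimes I)$ and $(\iota_1,\ T_\ell^\top\iota_\ell)$ have the same size and the same Gram matrix. Some $F_1\in O(hn_0)$ therefore maps the first to the second. Taking $F_t=T_tF_1$ gives claims 2–4. □

## C THE SYMMETRIC CONSTRUCTION

We first build $\mathcal B$ for a single object. The number of copies enters only in Appendix C.4.

### C.1 SITES AND REGISTERS

For a word $w=a_1\cdots a_j$ over $\{1,\dots,k\}$, write $A_w=A_{a_1}\cdots A_{a_j}$, with $A_\emptyset=I$. Throughout, $z$ ranges over the words with $1\le|z|\le\ell+1$. Apply Lemma 3 to each $A_z$, obtaining $\beta_z$, $P_z^\pm$ and $F_{z,t}$.

There is a *site* $*$ carrying the space $\mathbb R^d$. There is also a site $(z,t)$ carrying $\mathbb R^h$ for each $z$ and $1\le t\le\ell$. The *links* are the maps

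$$P_z^+:*\to(z,1),\qquad I_h:(z,t)\to(z,t+1),\qquad P_z^-:*\to(z,\ell),$$

together with their transposes in the reverse directions. A map from one site to another is *$j$-local* if it is a linear combination of products of links along walks of length at most $j$ between them. For example, the projection $\Pi_z=I-P_z^-(P_z^-)^\top$ is 2-local at $(z,\ell)$.

A *register* $v$ is a copy of the space at some site. It has a *content* matrix $E_v$ with $d$ columns, and it holds $E_vx$ when the object is in state $x$. We use the following registers. The positive scalars $\gamma_w$ are fixed in Lemma 5.

| Register | Range | Site | Content |
|---|---|---|---|
| $[w]$ | $0\le\lvert w\rvert\le\ell$ | $*$ | $A_w$ |
| $[z,t,w]^+$ | $t\ge1,\ t+\lvert w\rvert\le\ell$ | $(z,t)$ | $P_z^+A_w$ |
| $[z,t,w]^-$ | $t\ge1,\ t+\lvert w\rvert\le\ell$ | $(z,\ell+1-t)$ | $P_z^-A_w$ |
| $[w]^\circ$ | $1\le\lvert w\rvert\le\ell$ | $(w,\ell)$ | $\gamma_w\Pi_wP_w^+$ |

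The numbers of sites and registers depend only on $k$ and $\ell$. Let $\iota_v$ be the inclusion of register $v$ into the orthogonal direct sum of all registers, and let $E=\sum_v\iota_vE_v$.

**Lemma 4 (Look-ahead).** *For every register $v$ and action $a$, the matrix $E_vA_a$ is obtained by applying a 3-local map to the content of some register.*

*Proof.* For $v=[z,t,w]^\pm$ with $t\ge2$, apply the identity link to $[z,t-1,wa]^\pm$. For $t=1$, apply $P_z^\pm$ to $[wa]$. For $v=[w]$, apply $\beta_{wa}^{-1}(P_{wa}^-)^\top$ to $[wa,\ell,\emptyset]^+$. For $v=[w]^\circ$, apply the identity link followed by $\gamma_w\Pi_w$ to $[w,\ell-1,a]^+$. All these registers lie in the stated ranges. □

This already gives a directed update. The next two subsections make it symmetric.

### C.2 A BALANCED TREE

Arrange the registers in a tree with root $o=[\emptyset]$. Every other register $v$ has a parent $\pi(v)$ and a 2-local map $G_v$ satisfying $E_v=G_vE_{\pi(v)}$:

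| Register $v$ | Parent $\pi(v)$ | Map $G_v$ |
|---|---|---|
| $[z,1,w]^\pm$ | $[w]$ | $P_z^\pm$ |
| $[z,t,w]^\pm,\ t\ge2$ | $[z,t-1,w]^\pm$ | $I_h$ |
| $[w],\ w\ne\emptyset$ | $[w,\ell,\emptyset]^+$ | $\beta_w^{-1}(P_w^-)^\top$ |
| $[w]^\circ$ | $[w,\ell,\emptyset]^+$ | $\gamma_w\Pi_w$ |

Following parents always reaches $o$, because each $[z,t,\emptyset]^\pm$ leads directly to $o$ along its chain. Starting from the leaves, define

$$H_v=I+\sum_{u:\,\pi(u)=v}G_u^\top H_uG_u.\tag{17}$$

**Lemma 5 (Balance).** *The $\gamma_w$ can be chosen so that every $H_v$ is a positive multiple of the identity. If $H_o=cI$, then $E^\top E=cI$.*

*Proof.* For $w\ne\emptyset$, the descendants of $[w]$ are the registers $[z,t,w]^\pm$, and all their maps are isometries. Thus $H_{[w]}=c_wI$, where $c_w$ is the number of registers in this subtree. Set $\gamma_w=\sqrt{c_w}/\beta_w$.

The children of $[w,\ell,\emptyset]^+$ are $[w]$ and the leaf $[w]^\circ$. Hence

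$$H_{[w,\ell,\emptyset]^+}=I+\gamma_w^2P_w^-(P_w^-)^\top+\gamma_w^2\Pi_w=(1+\gamma_w^2)I.$$

At every other register, all maps to children are isometries, so induction from the leaves proves the first claim. A second induction shows that the sum of $E_u^\top E_u$ over the subtree of $v$ equals $E_v^\top H_vE_v$. Taking $v=o$ proves the second claim. □

### C.3 SYMMETRIZATION

**Lemma 6 (Symmetric update).** *There are symmetric matrices $B_1,\dots,B_k$ on the sum of the registers such that $B_aE=EA_a$, every block between two registers is 5-local, and $B_a\preceq-I$ on the orthogonal complement of the range of $E$.*

*Proof.* For $v\ne o$ define the tree relation

$$\Delta_v=\iota_v^\top-G_v\,\iota_{\pi(v)}^\top.$$

Its blocks are 2-local, and $\Delta_vE=0$. The relations determine every register from the root, so their common kernel is exactly the range of $E$.

We need two identities. The first is

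$$\sum_{v\ne o}\Delta_v^\top H_vE_v=E-c\,\iota_o.\tag{18}$$

By Eq. (17), the component of the left side at $v\neq o$ is $H_vE_v-(H_v-I)E_v=E_v$. Its component at $o$ is $-(H_o-I)=(1-c)I$. This proves Eq. (18).

For the second, fix an action $a$. Put $Y'_{[a]}=I$, put $Y'_v=\beta_a^{-1}P_a^-$ for $v=[a,t,\emptyset]^+$ with $1\le t\le\ell$, and put $Y'_v=0$ otherwise. The following sum telescopes along the path from $[a]$ to the root:

$$\sum_{v\ne o}\Delta_v^\top Y'_v=\iota_{[a]}-\iota_o\,\beta_a^{-1}(P_a^+)^\top P_a^-=\iota_{[a]}-\iota_oA_a.\tag{19}$$

The last equality uses $A_a^\top=A_a$.

Now let

$$Y_v=H_vE_vA_a-\tfrac c2Y'_v,\qquad W_a=\iota_o\iota_{[a]}^\top+\iota_{[a]}\iota_o^\top.$$

The matrix $W_a$ is symmetric, its blocks are 0-local, and $W_aE=\iota_oA_a+\iota_{[a]}$. Eqs. (18) and (19) give

$$\sum_{v\ne o}\Delta_v^\top Y_v=EA_a-\tfrac c2W_aE.\tag{20}$$

Each $Y_v$ can be written as $D_vE$, where $D_v$ is a row of 3-local blocks into the site of $v$. For the term $H_vE_vA_a$, this follows from Lemma 4 because $H_v$ is scalar. The matrix $Y'_{[a]}$ is the content of $o$, which has the same site as $[a]$. For $v=[a,t,\emptyset]^+$, the matrix $Y'_v$ is a multiple of the content of $[a,\ell+1-t,\emptyset]^-$, which has the same site as $v$.

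Define

$$B_a=\tfrac c2W_a+\sum_{v\ne o}\big(\Delta_v^\top D_v+D_v^\top\Delta_v\big)-\tau\sum_{v\ne o}\Delta_v^\top\Delta_v.\tag{21}$$

This matrix is symmetric and has 5-local blocks. Since $\Delta_vE=0$, Eq. (20) gives $B_aE=EA_a$. The sum multiplying $\tau$ is positive definite on the orthogonal complement of the range of $E$, so a sufficiently large $\tau$ gives the last claim. □

### C.4 THE SHARED BASIS

*Full proof of Proposition 2.* By Lemmas 5 and 6, the isometry $E/\sqrt c$ intertwines $\mathcal A$ with the symmetric family $\mathcal B=(B_a)_a$. Thus $\mathcal B$ is orthogonally equivalent to $\mathcal A\oplus\mathcal J$ with $J_a\preceq-I$. Its dimension is at most $h$ times the number of registers, which is $O_{k,g}(N/n_0)$.

Pass to $n_0$ copies by tensoring every register with $\mathbb R^{n_0}$. Let $F$ be the orthogonal matrix that acts as $F_{z,t}$ on each register at site $(z,t)$, and as the identity on each register at site $*$. Set

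$$S_a=F(B_a\otimes I_{n_0})F^\top,\qquad X=c^{-1/2}F(E\otimes I_{n_0}).\tag{22}$$

Then $(S_a)_a$ is $\mathcal B^{\oplus n_0}$ in an orthogonal basis, and Eq. (2) holds.

In this basis, every link becomes a matrix from claim 2 or 3 of Lemma 3, or the transpose of one. Each has at most $2s$ nonzero entries per row and column. By Lemma 6, the block of $S_a$ between two registers is a linear combination of $O_{k,g}(1)$ products of at most five such matrices. There are $O_{k,g}(1)$ registers, so every row of $S_a$ has $O_{k,g}(s^5)$ nonzero entries.

Next consider the rows of $X$.

- In register $[w]$ they are multiples of rows of $A_w\otimes I$, and have rank at most one.
- In register $[z,t,w]^\pm$ they are multiples of rows of $F_{z,t'}(P_z^\pm\otimes I)(A_w\otimes I)$, where $(z,t')$ is the site. Multiplication by $A_w\otimes I$ cannot increase the rank of a row, so Lemma 3 bounds the rank by $sq^f$.
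- In register $[w]^\circ$ they are multiples of rows of $F_{w,\ell}(P_w^+\otimes I)$, because $F_{w,\ell}(\Pi_w\otimes I)F_{w,\ell}^\top$ is a coordinate projection. The same bound applies.

Finally, append fewer than $r$ coordinates to $\mathcal J$, with every action equal to $-I$ on them, so that its dimension is divisible by $r$. This adds diagonal entries to each $S_a$ and zero rows to $X$. Group the coordinates into units of size $r$ and take the union of the block supports of the $k$ actions. The resulting envelope has degree $O_{k,r,g}(s^5)$, and all three claims follow. □
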